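\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\mathbb{T}_h}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Convergence Proof for the Discrete-time Approximation
of Stochastic Optimal Control with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
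\maketitle

\begin{abstract}
Li, Tan and Tang showed that the value of a partially observed control problem
is the limit of the values of discrete-time problems whose increments match two
moments and satisfy some higher moment bounds. Their setting has a compact
action space, independent signal and observation noises, bounded uniformly
continuous coefficients that are Lipschitz in the state and the action, and
continuous rewards of exponential growth. We give a short self-contained proof
of this theorem, without tightness, martingale problems or relaxed controls.
Once the likelihood is frozen on a coarse time grid, a single inequality of
Lindeberg type replaces first the signal noise, and then the observation noise,
by Brownian increments. The proof needs a weaker exponential moment condition on
the scheme than the original statement.
\end{abstract}

\section{Introduction}

In a partially observed control problem, decisions are based on a noisy
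measurement of the state. The classical theory can be found in Fleming and
Pardoux \cite{FP} and in Bensoussan \cite{Ben}. Explicit solutions are rare, so
it matters whether a time discretization reproduces the optimal value.

We consider the following problem. For a control $u$ with values in a compact
metric space $(A,d_A)$, the $\R^d$-valued signal solves
\begin{equation}\label{eq:X}
X^u_t=x_0+\int_0^t b(s,X^u_s,u_s)\,ds+\int_0^t\sigma(s,X^u_s,u_s)\,dB_s,
\qquad t\in[0,T].
\end{equation}
The observation $Y$ is the sum of $\int_0^\cdot p(s,X^u_s)\,ds$ and a Brownian
motion independent of $B$. As usual, the problem is posed under a reference
probability, for which $(B,Y)$ is a standard Brownian motion in
$\R^m\times\R^k$, and the physical probability is recovered from the likelihood
\begin{equation}\label{eq:L}
L^u_t=1+\int_0^t L^u_s\,p(s,X^u_s)\cdot dY_s .
\end{equation}
Let $\cU$ be the set of $A$-valued processes that are progressively measurable
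for the filtration $(\sF^Y_t)$ of $Y$. With expectations taken under the
reference probability, the value is
\begin{equation}\label{eq:V}
V:=\sup_{u\in\cU}J(u),\qquad
J(u):=\E\Big[L^u_T\Big(\int_0^TK(t,X^u_t,u_t)\,dt+G(X^u_T)\Big)\Big].
\end{equation}

Approximations of such problems go back at least to Bensoussan and Runggaldier
\cite{BR}, who treat a controlled drift. For an uncontrolled nondegenerate
volatility, Pradhan and Y\"uksel \cite{PY} study the sampled diffusion, and
Demirci, Pradhan and Y\"uksel \cite{DPY} its Euler scheme. Lauri\`ere, Tan and
Yang \cite{LTY} combine an Euler scheme with a particle approximation. The time
discretizations in the last three works are driven by Brownian noise, so a
discrete-time control can also be run in continuous time.

Li, Tan and Tang \cite[Theorem 2.1]{LTT} prove convergence of the values for
general locally consistent schemes, with a volatility that may be controlled and
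degenerate. The two controllers now observe different noises, and their controls
cannot be compared directly. The proof in \cite{LTT}, which is the only one we
know in this generality, follows the compactness method of Kushner and Dupuis
\cite{KD}. It establishes tightness on a Skorokhod space and identifies the
limit points, through two martingale problems, as relaxed control rules in the
sense of El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ}. It then returns to
\eqref{eq:V} through the equivalence of the relaxed, weak and strong
formulations.

In this paper, we prove the same theorem by direct estimates, under the
hypotheses of \cite{LTT} with one of them weakened (see Section~\ref{sec:main}
and Remark~\ref{rem:exp}). We first freeze the likelihood on a grid of $N$
intervals, with $N$ independent of the time step. Apart from its dependence on
the control, the reward then involves the observation only through $N$
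increments. Next, given the observation, the control is a deterministic
sequence, so replacing the signal noise by a Gaussian one is a question about an
uncontrolled Markov chain. Finally, after the signal has been integrated out,
the controller merely watches a random walk, which the actions do not affect,
and receives a Lipschitz function of its $N$ increments. This is a fully
observed problem, in which the walk can be made Gaussian as well. One lemma
performs both replacements.

The ingredients are classical. The lemma rests on Lindeberg's replacement
argument \cite{Lin} and on Krylov's method of shaking the coefficients and
mollifying the value function \cite{Kry00}. Closely related uses of that method,
under full observation, are in Krylov \cite{Kry18}, Picarelli and Reisinger
\cite{PR}, and Javeed and Milz \cite{JM}. We carry out the shaking by an
inf-convolution, a device from the theory of viscosity solutions \cite{JLS}.
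Freezing the likelihood is standard in filtering, see Picard \cite{Pic}, and
conditioning on the observation and the control is used in \cite{FP}. Our
contribution is the reduction of the partially observed problem to this
finite-dimensional lemma. No result of the cited works is used in the proofs.

Section~\ref{sec:main} describes the schemes and states the theorem.
Section~\ref{sec:lemma} contains the replacement lemma, and
Section~\ref{sec:proof} deduces the theorem from it.

We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, $\Var$ for a
covariance matrix, and $\E$ for the expectation on whichever space carries the
variables involved. Constants $C$ may vary between lines, but never depend on
the time step $h$, on the control or on $N$. Constants $C_N$ may in addition
depend on $N$.

\section{Discrete-time approximation of the control problem}\label{sec:main}

The functions $(b,\sigma):[0,T]\times\R^d\times A\to\R^d\times\R^{d\times m}$
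and $p:[0,T]\times\R^d\to\R^k$, and the real-valued rewards $K$ and $G$, are
subject to the conditions of \cite{LTT}.

\begin{itemize}
\item[$(\mathbf{A1})$] There are a constant $C_1$ and a (nondecreasing) modulus
of continuity $\rho$ such that $|b|+|\sigma|+|p|\le C_1$ and, for all arguments,
\[
|(b,\sigma)(t,x,a)-(b,\sigma)(t',x',a')|+|p(t,x)-p(t',x')|
\le\rho(|t-t'|)+C_1|x-x'|+d_A(a,a').
\]
\item[$(\mathbf{A2})$] $K$ and $G$ are continuous, and
$|K(t,x,a)|+|G(x)|\le C_2(1+e^{C_2|x|})$ for some $C_2>0$.
\end{itemize}

\subsection{The approximation schemes}

For $n\ge1$, put $h:=T/n$, $t_i:=ih$ and $\Th:=\{t_0,\dots,t_n\}$. Let
$\eta^h_1,\dots,\eta^h_n,U^h_1,\dots,U^h_n$ be independent, with $\eta^h_i$
valued in $\R^k$ and $U^h_i$ uniform on $[0,1]$, and let
$\sF^h_i:=\sigma(\eta^h_l,U^h_l:l\le i)$. The discrete observation is
$Y^h_i:=\eta^h_1+\dots+\eta^h_i$. The set $\cU_h$ of discrete controls consists
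of the $A$-valued sequences $u=(u_0,\dots,u_{n-1})$ such that $u_i$ is
$\sigma(\eta^h_1,\dots,\eta^h_i)$-measurable.

A Borel map $H_h:\Th\times\R^d\times A\times[0,1]\to\R^d$ determines the
discrete signal and likelihood by $X^{h,u}_0:=x_0$, $L^{h,u}_0:=1$ and
\begin{equation}\label{eq:scheme}
X^{h,u}_{i+1}:=X^{h,u}_i+H_h(t_i,X^{h,u}_i,u_i,U^h_{i+1}),\qquad
L^{h,u}_{i+1}:=L^{h,u}_i\big(1+p(t_i,X^{h,u}_i)\cdot\eta^h_{i+1}\big).
\end{equation}
The process $L^{h,u}$ is allowed to become negative. The discrete value is
\begin{equation}\label{eq:Vh}
V_h:=\sup_{u\in\cU_h}J_h(u),\qquad
J_h(u):=\E\Big[L^{h,u}_n\Big(\sum_{i=0}^{n-1}K(t_i,X^{h,u}_i,u_i)\,h
+G(X^{h,u}_n)\Big)\Big].
\end{equation}

\begin{assumption}\label{ass}
There are constants $C_3$ and $C(\lambda)$, $\lambda\in\R^d$, not depending on
$h$, with the following properties.

\noindent{\rm(i)} For $1\le i\le n$, one has $\E[\eta^h_i]=0$,
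$\Var[\eta^h_i]=hI_k$ and $\E|\eta^h_i|^3\le C_3h^{3/2}$.

\noindent{\rm(ii)} For $(t,x,a)\in\Th\times\R^d\times A$, the variable
$H:=H_h(t,x,a,U^h_1)$ satisfies
\begin{gather}
\E[H]=b(t,x,a)h,\qquad \Var[H]=\sigma\sigma^{\mathrm T}(t,x,a)h,\qquad
\E|H|^3\le C_3h^{3/2},\label{eq:mom}\\
\E\big[e^{\lambda\cdot H}\big]\le1+C(\lambda)h
\quad\text{for all }\lambda\in\R^d.\label{eq:exp}
\end{gather}
\end{assumption}

\subsection{Main convergence theorem}

\begin{theorem}\label{thm}
Under $(\mathbf{A1})$, $(\mathbf{A2})$ and Assumption~\ref{ass}, $V_h\to V$ as
$h\to0$.
\end{theorem}

\begin{remark}\label{rem:exp}
In place of \eqref{eq:exp}, condition (2.7d) of \cite{LTT} reads
$\E[e^{c|H|}]\le1+C(c)h$ for all $c>0$. The other hypotheses are the same. Since
$\lambda\cdot H\le|\lambda||H|$, that condition implies \eqref{eq:exp}, so
Theorem~\ref{thm} contains \cite[Theorem 2.1]{LTT}.

The weakening is needed to cover the intended examples. Read literally, (2.7d)
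gives $\E|H|\le Ch$, and then \eqref{eq:mom} and the Cauchy--Schwarz inequality
give
\[
|\sigma(t,x,a)|^4h^2\le(\E|H|^2)^2\le\E|H|\;\E|H|^3\le Ch^{5/2},
\]
which forces $\sigma\equiv0$ as $h\to0$. On the other hand, since
$e^r\le1+r+r^2e^{|r|}$, condition \eqref{eq:exp} follows from \eqref{eq:mom}
whenever each exponential moment of $|H|/\sqrt h$ is uniformly bounded. This is
the case for the binomial, Gaussian and trinomial kernels of
\cite[Examples 2.1 and 2.2]{LTT}.
\end{remark}

\section{A replacement lemma}\label{sec:lemma}

Fix integers $q,\ell\ge1$, a constant $M>0$ and a point $z_0\in\R^q$. For
$0\le i<n$, let $\beta_i:\R^q\to\R^q$ and $\gamma_i:\R^q\to\R^{q\times\ell}$ be
bounded by $M$ and $M$-Lipschitz. We compare two processes started at $z_0$,
possibly on different probability spaces. The first is any process $Z$, adapted
to a filtration $(\sH_i)$, whose increments $\Delta_i:=Z_{i+1}-Z_i$ satisfy
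\begin{equation}\label{eq:Z}
\E[\Delta_i\,|\,\sH_i]=\beta_i(Z_i)h,\qquad
\Var[\Delta_i\,|\,\sH_i]=\gamma_i\gamma_i^{\mathrm T}(Z_i)h,\qquad
\E|\Delta_i|^3\le Mh^{3/2}.
\end{equation}
The second is the Euler chain
\begin{equation}\label{eq:Zprime}
Z'_{i+1}=\phi_i(Z'_i),\qquad
\phi_i(z):=z+\beta_i(z)h+\gamma_i(z)\zeta_{i+1},
\end{equation}
where $\zeta_1,\dots,\zeta_n$ are independent and centered, with
$\Var[\zeta_i]=hI_\ell$ and $\E|\zeta_i|^3\le Mh^{3/2}$. They need not be
Gaussian. In the lemma below, the control enters the reward but not the
coefficients.

\begin{lemma}\label{lem:replace}
Let $f:\R^q\times A^n\to\R$ be bounded, continuous, and $M$-Lipschitz in its
first argument. For every $A$-valued $(\sH_i)$-adapted sequence
$u=(u_0,\dots,u_{n-1})$, there is an $A$-valued sequence $u'$, with $u'_i$
measurable for $\sigma(\zeta_1,\dots,\zeta_i)$, such that
\[
\E f(Z_n,u)\le\E f(Z'_n,u')+Ch^{1/6},
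\]
where $C$ depends only on $q$, $M$ and $T$.
\end{lemma}

\begin{proof}
Put $\eps:=h^{1/6}$ and $\kappa:=1+2(2+T)M^2$. For $z,z',e\in\R^q$, the
Lipschitz bounds and the inequality $|z-z'|^2\le2|z-e-z'|^2+2|e|^2$ give
\begin{align}
\E|\phi_i(z)-e-\phi_i(z')|^2
&=\big|z-e-z'+(\beta_i(z)-\beta_i(z'))h\big|^2
+|\gamma_i(z)-\gamma_i(z')|^2h\notag\\
&\le(1+\kappa h)|z-e-z'|^2+\kappa h|e|^2.\label{eq:onestep}
\end{align}

\emph{Step 1: dynamic programming for $Z'$.} Set $v_n:=f$ and, for a list of
past actions $\alpha\in A^i$,
\[
v_i(z,\alpha):=\max_{a\in A}\E\,v_{i+1}(\phi_i(z),\alpha,a).
\]
By backward induction, $v_i$ is bounded and continuous, because $A$ is compact.
By \eqref{eq:onestep} with $e=0$, it is Lipschitz in $z$ with constant
$M(1+\kappa h)^{(n-i)/2}\le C$. Fix a dense sequence in $A$, and let $u'_i$ be
its first term that attains the above maximum up to $h\eps$ when
$(z,\alpha)=(Z'_i,u'_0,\dots,u'_{i-1})$. Then $u'$ has the required
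measurability, and summing over $i$ gives
\begin{equation}\label{eq:dp}
v_0(z_0)\le\E f(Z'_n,u')+T\eps .
\end{equation}

\emph{Step 2: smoothing.} With
$c_i:=(1+\kappa h)^{n-i}/\eps\in[1/\eps,\,e^{\kappa T}/\eps]$, define
\[
w_i(z,\alpha):=\inf_{z'\in\R^q}\big\{v_i(z',\alpha)+c_i|z-z'|^2\big\}
=\inf_{y\in\R^q}\big\{v_i(z-y,\alpha)+c_i|y|^2\big\}.
\]
The second expression shows that $w_i$ is upper semicontinuous, that it is
$C$-Lipschitz in $z$, and that $v_i-C\eps\le w_i\le v_i$. Let $a\in A$ and
$|e|\le\eps$. For every $z'$, \eqref{eq:onestep} yields
\begin{align*}
\E\,w_{i+1}(\phi_i(z)-e,\alpha,a)
&\le\E\,v_{i+1}(\phi_i(z'),\alpha,a)+c_{i+1}\E|\phi_i(z)-e-\phi_i(z')|^2\\
&\le v_i(z',\alpha)+c_i|z-e-z'|^2+Ch\eps .
\end{align*}
The infimum of the last line over $z'$ is $w_i(z-e,\alpha)+Ch\eps$. We average
this bound over $e$. Let $\varphi$ be a smooth probability density supported in
the unit ball of $\R^q$, and put
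$g_i(z,\alpha):=\int w_i(z-e,\alpha)\,\eps^{-q}\varphi(e/\eps)\,de$. Then
\begin{equation}\label{eq:super}
\E\,g_{i+1}(\phi_i(z),\alpha,a)\le g_i(z,\alpha)+Ch\eps
\qquad\text{for all }z,\alpha,a.
\end{equation}
Since $w_i$ is $C$-Lipschitz in $z$, we also have $|g_i-v_i|\le C\eps$ and
$|\nabla^3_zg_i|\le C\eps^{-2}$.

\emph{Step 3: replacement.} Expand $g_{i+1}(\cdot,u_0,\dots,u_i)$ to second
order at $Z_i$. The coefficients are bounded and $\sH_i$-measurable. By
\eqref{eq:Z}, the first two conditional moments of $\Delta_i$ equal the first
two moments of $\phi_i(z)-z$, evaluated at $z=Z_i$. Both increments have third
absolute moment at most $Ch^{3/2}$, so both Taylor remainders are at most
$C\eps^{-2}h^{3/2}$ in mean. Hence \eqref{eq:super} gives
\[
\E\,g_{i+1}(Z_{i+1},u_0,\dots,u_i)
\le\E\,g_i(Z_i,u_0,\dots,u_{i-1})+Ch\eps+C\eps^{-2}h^{3/2}.
\]
As $\eps^{-2}h^{3/2}=h\eps$, summing over $i$ yields
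$\E\,g_n(Z_n,u)\le g_0(z_0)+C\eps$. Therefore $\E f(Z_n,u)\le v_0(z_0)+C\eps$,
and \eqref{eq:dp} finishes the proof.
\end{proof}

\section{Proof of the convergence result}\label{sec:proof}

The hypotheses of Theorem~\ref{thm} are in force from now on. In the first two
subsections, $(X,L,Y,\sF,P)$ stands for either of the following systems:
\begin{itemize}
\item $(X^u,L^u,Y)$ for some $u\in\cU$, with the filtration of $(B,Y)$ and
$P_t:=p(t,X^u_t)$;
\item $\big(X^{h,u}_i,L^{h,u}_i,Y^h_i,\sF^h_i,p(t_i,X^{h,u}_i)\big)$ for some
$u\in\cU_h$, read at time $t$ with $i=\lfloor t/h\rfloor$.
\end{itemize}
In both cases $L_t=1+\int_{(0,t]}L_{r-}P_{r-}\cdot dY_r$. Moreover, let $\theta$
be an adapted square integrable c\`adl\`ag process, constant on each
$[t_i,t_{i+1})$ in the second case. Then $\int\theta_{r-}\cdot dY_r$ is a
martingale and
\begin{equation}\label{eq:iso}
\E\Big|\int_{(s,t]}\theta_{r-}\cdot dY_r\Big|^2\le\int_s^t\E|\theta_r|^2\,dr,
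\qquad s\in\Th,\quad s\le t\le T,
\end{equation}
by It\^o's isometry or by Assumption~\ref{ass}(i).

\subsection{Moment bounds and reduction to Lipschitz rewards}

\begin{lemma}\label{lem:mom}
For $s\in\Th$, $s\le t\le T$ and $c>0$, both systems satisfy
\[
\E|L_t|^2\le C,\quad \E|L_t-L_s|^2\le C(t-s),\quad
\E\big[|X_t-X_s|^2\,\big|\,\sF_s\big]\le C(t-s),\quad \E\,e^{c|X_t|}\le C,
\]
where the last constant depends on $c$.
\end{lemma}

\begin{proof}
In discrete time, $\E|L_{t_{i+1}}|^2\le(1+C_1^2h)\E|L_{t_i}|^2$. In continuous
time, $L_t^2\exp(-\int_0^t|P_r|^2dr)$ is a positive local martingale. In both
cases $\E|L_t|^2\le e^{C_1^2T}$, and \eqref{eq:iso} gives the second bound. For
the third, $X_t-X_s$ is the sum of a drift of size at most $C_1(t-s)$ and a
martingale increment with conditional second moment at most $C_1^2(t-s)$.

For $\lambda\in\R^d$, iterating \eqref{eq:exp} bounds $\E\,e^{\lambda\cdot X_t}$
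uniformly in discrete time. In continuous time,
$\exp(\lambda\cdot X_t-(C_1|\lambda|+C_1^2|\lambda|^2/2)t)$ is a
supermartingale, with the same consequence. The last bound follows, because
$e^{c|x|}\le\sum_{j=1}^d(e^{c\sqrt d\,x^j}+e^{-c\sqrt d\,x^j})$.
\end{proof}

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem~\ref{thm} when $K$ and $G$ are bounded and
Lipschitz in all their arguments.
\end{lemma}

\begin{proof}
Put $\pi(x):=e^{(C_2+1)|x|}$. The functions $K/\pi$ and $G/\pi$ are continuous
and vanish at infinity. By the Stone--Weierstrass theorem, they are uniform
limits of compactly supported Lipschitz functions. Multiplying by $\pi$, we find
for each $\eps>0$ bounded Lipschitz functions $K',G'$ with
$|K-K'|+|G-G'|\le\eps\pi$. By the Cauchy--Schwarz inequality and
Lemma~\ref{lem:mom}, replacing $(K,G)$ by $(K',G')$ changes every $J(u)$ and
$J_h(u)$, and hence $V$ and every $V_h$, by at most $C\eps$, with $C$
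independent of $\eps$.
\end{proof}

In the rest of the paper, $K$ and $G$ are bounded and Lipschitz.

\subsection{Freezing the likelihood}

Fix $N\ge1$ and let $n\ge N$. For $0\le j\le N$, put $i_j:=\lfloor jn/N\rfloor$
and $s_j:=i_jh$, so that $0<s_{j+1}-s_j\le\delta:=2T/N$. Let
\[
\xi:=(Y_{s_{j+1}}-Y_{s_j})_{0\le j<N}\in(\R^k)^N,\qquad
\omega_N:=N^{-1/2}+\rho(2T/N).
\]
For a path $\bx=(\bx_0,\dots,\bx_n)$ in $\R^d$ and
$y=(y_0,\dots,y_{N-1})\in(\R^k)^N$, define
\[
\Lambda(\bx,y):=\chi(y)\prod_{j=0}^{N-1}\big(1+p(s_j,\bx_{i_j})\cdot y_j\big),
\qquad \chi(y):=\min\{1,(N+1-|y|)^+\}.
\]
This function depends only on $(\bx_{i_0},\dots,\bx_{i_{N-1}},y)$. Thanks to the
cutoff $\chi$, it is bounded by $C_N$ and $C_N$-Lipschitz in these variables.

\begin{lemma}\label{lem:freeze}
Both systems satisfy
$\E\big|L_T-\Lambda\big((X_{t_i})_{0\le i\le n},\xi\big)\big|\le C\omega_N$.
\end{lemma}

\begin{proof}
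Put $\Pi_j:=\prod_{l<j}(1+P_{s_l}\cdot\xi_l)$ and $e_j:=\E|L_{s_j}-\Pi_j|^2$, so
that $e_0=0$. We have
\[
L_{s_{j+1}}-\Pi_{j+1}=L_{s_j}-\Pi_j+\int_{(s_j,s_{j+1}]}\theta_{t-}\cdot dY_t,
\]
where
\[
\theta_t:=L_tP_t-\Pi_jP_{s_j}
=(L_t-L_{s_j})P_t+L_{s_j}(P_t-P_{s_j})+(L_{s_j}-\Pi_j)P_{s_j}.
\]
Here $|P_t|\le C_1$ and $|P_t-P_{s_j}|\le\rho(\delta)+C_1|X_t-X_{s_j}|$. Applying
Lemma~\ref{lem:mom}, after conditioning on $\sF_{s_j}$ in the middle term, we get
$\E|\theta_t|^2\le C(\omega_N^2+e_j)$. By orthogonality of martingale increments
and \eqref{eq:iso},
\[
e_{j+1}\le(1+C\delta)e_j+C\delta\,\omega_N^2 .
\]
As $N\delta=2T$, this gives $e_N\le C\omega_N^2$. Finally,
$0\le1-\chi(\xi)\le|\xi|/N$ and $\E|\xi|^2=kT$, so
\[
\E|L_T-\chi(\xi)\Pi_N|\le\E|L_T-\Pi_N|+N^{-1}\E\big[|L_T||\xi|\big]
\le C\omega_N.\qedhere
\]
\end{proof}

\subsection{Two auxiliary control problems}

We now distinguish the two systems again, writing $\xi^h$ for the coarse
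increments of $Y^h$ and $\xi$ for those of the Brownian motion $Y$. For
$\ba=(\ba_0,\dots,\ba_{n-1})\in A^n$, define the frozen reward
\[
F(\bx,y,\ba):=\Lambda(\bx,y)
\Big(\sum_{i=0}^{n-1}K(t_i,\bx_i,\ba_i)\,h+G(\bx_n)\Big).
\]
Let $\bar\cU_h$ be the set of $A$-valued sequences
$\bar u=(\bar u_0,\dots,\bar u_{n-1})$ such that $\bar u_i$ is
$\sF^Y_{t_i}$-measurable. To $\bar u$ we attach the Euler scheme
\[
\bar X^{\bar u}_0:=x_0,\qquad
\bar X^{\bar u}_{i+1}:=\bar X^{\bar u}_i+b(t_i,\bar X^{\bar u}_i,\bar u_i)h
+\sigma(t_i,\bar X^{\bar u}_i,\bar u_i)(B_{t_{i+1}}-B_{t_i}).
\]
The auxiliary values are
\[
V^N_h:=\sup_{u\in\cU_h}\E F(X^{h,u},\xi^h,u),\qquad
\bar V^N_h:=\sup_{\bar u\in\bar\cU_h}\E F(\bar X^{\bar u},\xi,\bar u).
\]

\begin{lemma}\label{lem:aux}
One has $|V_h-V^N_h|\le C\omega_N$ and
$\limsup_{h\to0}|V-\bar V^N_h|\le C\omega_N$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:freeze}, since $K$ and $G$ are
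bounded. For the second, put $i(t):=\lfloor t/h\rfloor$ and, for $u\in\cU$ and
$\bar u\in\bar\cU_h$,
\[
\dist(u,\bar u)^2:=\E\int_0^Td_A(u_t,\bar u_{i(t)})^2\,dt,\qquad
\mu(t):=\E\big|X^u_t-\bar X^{\bar u}_{i(t)}\big|^2 .
\]
Subtract the Euler scheme from \eqref{eq:X} at time $t_{i(t)}$. It\^o's
isometry, $(\mathbf{A1})$ and the bound $\E|X^u_t-X^u_{t_{i(t)}}|^2\le Ch$ give
\[
\mu(t)\le C\big(h+\rho(h)^2+\dist(u,\bar u)^2\big)+C\int_0^t\mu(s)\,ds .
\]
By Gronwall's lemma, Lemma~\ref{lem:freeze}, and the fact that $\Lambda$, $K$
and $G$ are bounded and Lipschitz,
\begin{equation}\label{eq:euler}
\big|J(u)-\E F(\bar X^{\bar u},\xi,\bar u)\big|
\le C\omega_N+C_N\big(\sqrt h+\rho(h)+\dist(u,\bar u)\big).
\end{equation}
Every $\bar u\in\bar\cU_h$ defines a step control $u\in\cU$ with
$\dist(u,\bar u)=0$. Hence $\limsup_{h\to0}\bar V^N_h\le V+C\omega_N$.

Conversely, fix $u\in\cU$ and extend it to $t<0$ by a constant. We sample it on
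a shifted grid, as in Doob's construction of the stochastic integral
\cite{Doob}. For $r\in[0,h]$, the sequence $\bar u^r_i:=u_{t_i-r}$ belongs to
$\bar\cU_h$. The substitution $s=t-t_{i(t)}+r$ gives
\[
\frac1h\int_0^h\dist(u,\bar u^r)^2\,dr
\le\frac1h\int_0^{2h}\Big(\E\int_0^Td_A(u_t,u_{t-s})^2\,dt\Big)ds .
\]
The term in parentheses tends to $0$ with $s$. Indeed, $a\mapsto d_A(a,\cdot)$
embeds $A$ isometrically in the separable Banach space $C(A)$, translations are
continuous in $L^2(\R;C(A))$, and dominated convergence applies. Thus
$\inf_{\bar u\in\bar\cU_h}\dist(u,\bar u)\to0$, and \eqref{eq:euler} yields
$\liminf_{h\to0}\bar V^N_h\ge J(u)-C\omega_N$. It remains to take the supremum
over $u$.
\end{proof}

The two auxiliary problems have the same reward and differ only in their noises.
We compare them by Lemma~\ref{lem:replace}.

\begin{proposition}\label{prop:swap}
One has $|V^N_h-\bar V^N_h|\le C_Nh^{1/6}$.
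\end{proposition}

\begin{proof}
For deterministic $y\in(\R^k)^N$ and $\ba\in A^n$, put
\[
\Psi(y,\ba):=\E F(X^{h,\ba},y,\ba),\qquad
\bar\Psi(y,\ba):=\E F(\bar X^{\ba},y,\ba).
\]
For $u\in\cU_h$, the path $X^{h,u}$ is a fixed Borel function of $u$ and
$(U^h_i)_i$, and the pair $(\xi^h,u)$ is independent of $(U^h_i)_i$. Likewise,
$\bar X^{\bar u}$ is a fixed function of $\bar u$ and $B$, and $(\xi,\bar u)$ is
independent of $B$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
V^N_h=\sup_{u\in\cU_h}\E\Psi(\xi^h,u),\qquad
\bar V^N_h=\sup_{\bar u\in\bar\cU_h}\E\bar\Psi(\xi,\bar u).
\end{equation}

\emph{Step 1: the signal noise.} Fix $(y,\ba)$. The function $F(\cdot,y,\ba)$ is
a linear combination, with nonnegative weights of sum $T+1$, of functions
$f(\bx_{\tau_0},\dots,\bx_{\tau_N})$. Here $\tau_j=i_j$ for $j<N$, the index
$\tau_N\in\{0,\dots,n\}$ is the date at which $K$ or $G$ is evaluated, and $f$
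is bounded and $C_N$-Lipschitz. For one such term, stack the stopped signals:
\[
Z_i:=\big(X^{h,\ba}_{i\wedge\tau_j}\big)_{0\le j\le N},\qquad
Z'_i:=\big(\bar X^{\ba}_{i\wedge\tau_j}\big)_{0\le j\le N}.
\]
For $z=(z^0,\dots,z^N)\in(\R^d)^{N+1}$, let the $j$-th blocks of rows of
$\beta_i(z)$ and $\gamma_i(z)$ be
\[
\mathbf 1_{\{i<\tau_j\}}\,b(t_i,z^j,\ba_i)\qquad\text{and}\qquad
\mathbf 1_{\{i<\tau_j\}}\,\sigma(t_i,z^j,\ba_i).
\]
Since $Z^j_i=X^{h,\ba}_i$ whenever $i<\tau_j$, \eqref{eq:mom} shows that $Z$
satisfies \eqref{eq:Z} with $\sH_i=\sF^h_i$. The process $Z'$ satisfies
\eqref{eq:Zprime} with $\zeta_{i+1}=B_{t_{i+1}}-B_{t_i}$. We have $q=d(N+1)$ and
may take $M=C_N$. Lemma~\ref{lem:replace}, applied to $f$ and to $-f$ viewed as
rewards that ignore the control, gives $|\E f(Z_n)-\E f(Z'_n)|\le C_Nh^{1/6}$.
Summing over the terms of $F$, we obtain
\begin{equation}\label{eq:signal}
\sup_{y,\ba}|\Psi(y,\ba)-\bar\Psi(y,\ba)|\le C_Nh^{1/6}.
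\end{equation}

\emph{Step 2: the observation noise.} The function $\bar\Psi$ is bounded and
$C_N$-Lipschitz in $y$. It is continuous, because $\bar X^{\ba}$ depends
continuously on $\ba$. Take $q=kN$, $z_0=0$ and $\beta_i=0$. For
$i_j\le i<i_{j+1}$, let $\gamma_i$ be the constant matrix that embeds $\R^k$ as
the $j$-th factor of $(\R^k)^N$. The two random walks
\[
\sum_{l<i}\gamma_l\,\eta^h_{l+1}\qquad\text{and}\qquad
\sum_{l<i}\gamma_l\,(Y_{t_{l+1}}-Y_{t_l}),\qquad 0\le i\le n,
\]
end at $\xi^h$ and $\xi$. Each is of the form \eqref{eq:Zprime}, and each
satisfies \eqref{eq:Z}, with $\sH_i=\sigma(\eta^h_1,\dots,\eta^h_i)$ and
$\sH_i=\sF^Y_{t_i}$ respectively. We can therefore apply Lemma~\ref{lem:replace}
to $f=\bar\Psi$ with the two walks in either order. It turns a control in
$\cU_h$ into one in $\bar\cU_h$, and conversely, at a loss of at most
$C_Nh^{1/6}$. Hence
\[
\Big|\sup_{u\in\cU_h}\E\bar\Psi(\xi^h,u)
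-\sup_{\bar u\in\bar\cU_h}\E\bar\Psi(\xi,\bar u)\Big|\le C_Nh^{1/6}.
\]
Together with \eqref{eq:fubini} and \eqref{eq:signal}, this proves the
proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

By Lemma~\ref{lem:reduce}, we may take $K$ and $G$ bounded and Lipschitz. For
every $N$, Lemma~\ref{lem:aux} and Proposition~\ref{prop:swap} give
\[
\limsup_{h\to0}|V_h-V|
\le\limsup_{h\to0}\Big(|V_h-V^N_h|+|V^N_h-\bar V^N_h|+|\bar V^N_h-V|\Big)
\le C\omega_N .
\]
Since $C$ does not depend on $N$ and $\omega_N\to0$ as $N\to\infty$, the theorem
follows. \qed

\begin{remark}
The exponent $1/6$ concerns the auxiliary problems for fixed $N$. As in
\cite{LTT}, no rate is obtained for $|V_h-V|$, because the approximations of the
rewards in Lemma~\ref{lem:reduce} and of the control in Lemma~\ref{lem:aux} are
qualitative.
\end{remark}

\end{document}
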